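# A Short Proof, and a Correction, of the Optimality Theorem for FaiRecSys

Claude

*Autonomous unpublished manuscript*

**Abstract** FaiRecSys, due to Edizel, Bonchi, Hajian, Panisson and Tassa, edits a recommendation matrix until a binary sensitive attribute becomes hard to predict. Its optimality theorem makes two assertions about edits that preserve the best predictor: a run that reaches the fairness target changes as few users as possible, and a run that misses the target ends as fair as possible. The theorem cannot be proved at full strength, because an example with eight users refutes the second assertion. We give a short proof of the first, under conventions that the original proof also uses and that we show to be necessary. One budget lemma replaces the original eight-case analysis of moves. The same lemma shows that an unsuccessful run obtains at least half of the possible gain, that one half is the best constant, and that a modified algorithm satisfies both assertions.

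**Keywords:** Algorithmic bias; Recommender systems; Fairness; Greedy algorithms

## 1 Introduction

Recommendations can reveal the gender of the people who receive them. Edizel et al. [4] measure this by the smallest balanced error rate (BER) of a predictor of gender, which is attained by their *memory-based predictor* (MBP). Their algorithm, FaiRecSys, raises that error by reassigning recommendation vectors while keeping the MBP fixed. It first reassigns members of the smaller group ("women") and then members of the larger one ("men").

Their main result [4, Theorem 5] compares the output with all matrices reachable by moves that respect the MBP. For a threshold $\varepsilon$ and an output with error $\delta$, it asserts the following.

- **(A)** If $\delta\ge\varepsilon$, the output changes the fewest users among all reachable $\varepsilon$-fair matrices.
- **(B)** If $\delta<\varepsilon$, no reachable matrix is $\varepsilon$-fair, and none has error above $\delta$.

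### 1.1 Motivating example

Five men receive $\mathbf y=(1,0)$, three women receive $\mathbf z=(0,1)$, and $\varepsilon=0.45$. The MBP assigns to each vector the gender in which it is relatively more frequent.

The capacities used by FaiRecSys (see Section 3) let it move two women to $\mathbf y$ and then one man to $\mathbf z$. It stops with $\delta=13/30<\varepsilon$. Moving one woman and three men instead gives $14/30>\varepsilon$.

| Matrix | (men, women) at $\mathbf y$ | (men, women) at $\mathbf z$ | BER of the MBP |
|---|---|---|---|
| Input | (5, 0) | (0, 3) | $0$ |
| FaiRecSys | (4, 2) | (1, 1) | $\frac12(\frac15+\frac23)=\frac{13}{30}$ |
| Alternative | (2, 1) | (3, 2) | $\frac12(\frac35+\frac13)=\frac{14}{30}$ |

Table 1: A counterexample to (B)

Since $2/5>1/3$ and $3/5<2/3$, each of the four alternative moves preserves the MBP and raises its error. No tie occurs and no vector loses all its users. Thus both parts of (B) fail, however such boundary cases are interpreted.

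### 1.2 Paper contributions and roadmap

Our main contribution is a short proof of (A), stated precisely as Theorem 2. We also replace (B) by a sharp guarantee (Theorem 3), and obtain both (A) and (B) for a modified algorithm (Theorem 4). No result of [4], or of any other paper, is assumed.

Section 2 discusses earlier work, Section 3 fixes the definitions, and Section 4 states the results. All proofs appear in Appendix A.

## 2 Related work

Fairness as a lower bound on the BER comes from Feldman et al. [6]. The optimality of the MBP is the classical Bayes rule with equal priors, and del Barrio et al. [3, Theorem 2.2] express the optimal BER through total variation distance. Theorem 1 is therefore known, and we include it for completeness. Farokhi [5] finds optimal repairs under a total variation constraint by linear programming. There, probability mass can be split, whereas the failure of (B) comes from the indivisibility of users.

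The only earlier proof of (A) that we know is that of [4]. It classifies vectors as stable or unstable and treats four kinds of moves for each gender (Lemmas 1 and 2 there). It then merges these into formulas for the change in BER (Theorem 3 there), derives capacities (Lemma 3 there), and compares solutions. We borrow from [4] the score $s$, the capacities, and the idea of summarizing a solution by two move counts. Our simplification is to hold the predictor fixed from the start. The change in error then concerns a single user, and the effect of a move that flips the predictor never has to be computed.

The final comparison is a textbook "greedy stays ahead" argument [7]. Our budgets relate (B) to the multiple subset sum problem [1]. The factor two for greedy packing [8], the exactness of greedy packing for divisible sizes [2], and dynamic programming over bins are all familiar ideas, which we apply here.

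## 3 Problem statement

There are $N$ users and $M$ items. A recommendation matrix gives each user a row in $\{0,1\}^M$. There are $b_0$ men (gender $0$) and $b_1$ women (gender $1$), with $b_0\ge b_1\ge1$. The distance $\operatorname{dist}(C,D)$ counts the users whose rows differ in $C$ and $D$; this is the $\mu_1$-distance of [4]. Let $H_D(i,\mathbf y)$ count the users of gender $i$ whose row in $D$ is $\mathbf y$.

**Definition 1** The error of a predictor $f:\{0,1\}^M\to\{0,1\}$ on $D$ is
$$BER(f,D)=\frac12\Bigg(\sum_{f(\mathbf y)=1}\frac{H_D(0,\mathbf y)}{b_0}+\sum_{f(\mathbf y)=0}\frac{H_D(1,\mathbf y)}{b_1}\Bigg).$$
The matrix $D$ is *$\varepsilon$-fair* if $BER(f,D)>\varepsilon$ for every $f$.

**Definition 2** Put
$$s_D(\mathbf y)=\frac{H_D(0,\mathbf y)}{b_0}-\frac{H_D(1,\mathbf y)}{b_1}.$$
The *MBP* $f_D$ equals $1$ where $s_D<0$ and $0$ elsewhere. We write $Y_j=f_D^{-1}(j)$ and $\beta(D)=BER(f_D,D)$.

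**Definition 3** A *move* replaces one user's row. It is *admissible* if it leaves the MBP unchanged and increases $\beta$. The set of matrices reachable from $C$ by admissible moves is $\mathcal M(C)$.

**Algorithm 1 (FaiRecSys [4]).** Start with $D=C$. For $i=1$ and then $i=0$, do the following if $d:=\varepsilon-\beta(D)>0$.

1. Give $\mathbf y$ the capacity $\lfloor b_is_D(\mathbf y)\rfloor$ if $\mathbf y\in Y_0$, and $\lceil-b_is_D(\mathbf y)-1\rceil$ if $\mathbf y\in Y_1$.
2. Let $t_i$ be the smaller of the total capacities of $Y_0$ and $Y_1$.
3. Move $\min\{\lceil2b_id\rceil,t_i\}$ users of gender $i$ from $Y_i$ to $Y_{1-i}$, using no vector more often than its capacity.

Return $C'=D$ and $\delta=\beta(C')$.

Three conventions need comment. The proof in [4] relies on each, and (A) is false without any one of them.

*Moves must increase the error.* This is part of the definition of a solution in [4, Section 4.2], although Theorem 5 there does not repeat it. Suppose three vectors hold two men each, a fourth holds two women, and $\varepsilon=1/5$. FaiRecSys moves three men. If neutral moves were allowed, one man could join another pair and one woman could follow him, giving error $1/4$ with two changes.

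*The MBP must also be preserved on a vector that is emptied.* The capacities in Step 1 enforce this, although [4, Definition 11] exempts such vectors. Suppose three men share a vector, one woman has another, and $\varepsilon=1/4$. FaiRecSys moves two men. Under the exemption, moving the woman would give error $1/2$ with one change.

*The stopping rule must match the target.* Algorithm 1 aims at $\beta\ge\varepsilon$, while $\varepsilon$-fairness is a strict inequality. We treat both targets. The *strict variant* aims at $\beta>\varepsilon$: it acts when $d\ge0$ and uses $\lfloor2b_id\rfloor+1$ in place of $\lceil2b_id\rceil$. Below, "the target" is that of the variant being run.

## 4 Analysis and algorithms

### 4.1 Characterizing ε-fairness

The following contains Theorems 1 and 2 of [4].

**Theorem 1** *For every $D$ we have $\beta(D)=\min_f BER(f,D)\le\frac12$, and $\beta(D)=\frac12$ iff $f_D$ is constant on the rows of $D$. In particular, $D$ is $\varepsilon$-fair iff $\beta(D)>\varepsilon$.*

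### 4.2 Improving fairness

Give a user of gender $i$ the *weight* $w_i=b_0b_1/b_i$, so that $w_1\ge w_0$. Give each vector the *budget*
$$c_D(\mathbf y)=b_0b_1|s_D(\mathbf y)|-f_D(\mathbf y).$$
This nonnegative integer says how far the integer $b_0b_1s_D(\mathbf y)$ can move toward zero without changing the prediction at $\mathbf y$.

**Lemma 1** *Moving a user of gender $i$ from $\mathbf y$ to $\mathbf z$ is admissible iff $\mathbf y\in Y_i$, $\mathbf z\in Y_{1-i}$, and both budgets are at least $w_i$. Such a move lowers these two budgets by $w_i$, changes no other budget, and raises $\beta$ by $1/(2b_i)$. Every vector of $Y_i$ with positive budget holds a user of gender $i$.*

A vector that is not a row has budget zero. Admissible moves therefore create no new rows, and they preserve any requirement that each user receive exactly $k$ items.

A moved user is misclassified and cannot move again. Hence, if $D$ arises from $C$ by admissible moves of $n_0$ men and $n_1$ women, then
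$$\operatorname{dist}(C,D)=n_0+n_1,\qquad \beta(D)=\beta(C)+\frac{n_0}{2b_0}+\frac{n_1}{2b_1}.\tag{1}$$
Each woman spends $w_1$ at one vector on each side, so also
$$n_1\le t:=\min_{j\in\{0,1\}}\sum_{\mathbf y\in Y_j}\Big\lfloor\frac{c_C(\mathbf y)}{w_1}\Big\rfloor.\tag{2}$$

### 4.3 An optimal MBP-respecting solution

**Theorem 2** *For either variant of FaiRecSys and any choices in Step 3, the output $C'$ lies in $\mathcal M(C)$. If $C'$ meets the target, it minimizes the distance from $C$ among all matrices of $\mathcal M(C)$ that meet the target.*

In particular, the published algorithm returns a nearest $\varepsilon$-fair matrix of $\mathcal M(C)$ whenever $\delta>\varepsilon$. When the target is missed, the following replaces (B).

**Theorem 3** *Suppose that $C'$ misses the target, and let $\beta^*=\max_{D\in\mathcal M(C)}\beta(D)$. Then*
$$\delta-\beta(C)\ge\tfrac12\big(\beta^*-\beta(C)\big),$$
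*and no larger constant is valid. If $b_1$ divides $b_0$, or if $t=0$, then $\delta=\beta^*$.*

### 4.4 Extending the algorithm to an exact one

Assertion (B) fails because moving women can leave remainders too small for any man to use. To account for this, define for $j\in\{0,1\}$ and $0\le a\le t$
$$F_j(a)=\max\sum_{\mathbf y\in Y_j}\Big\lfloor\frac{c_C(\mathbf y)-a_{\mathbf y}w_1}{w_0}\Big\rfloor.$$
The maximum is over integers $0\le a_{\mathbf y}\le c_C(\mathbf y)/w_1$, $\mathbf y\in Y_j$, with sum $a$.

**Algorithm 2.**

1. List the integer pairs $(n_0,n_1)$ with $0\le n_1\le t$ and $0\le n_0\le\min\{F_0(n_1),F_1(n_1)\}$. Evaluate each by (1).
2. Choose a pair of least distance among those meeting the target. If there is none, choose a pair of greatest error.
3. Carry out the corresponding moves, as described in Appendix A.5.

**Theorem 4** *If some matrix of $\mathcal M(C)$ meets the target, Algorithm 2 returns one nearest to $C$. Otherwise it returns a matrix of $\mathcal M(C)$ that maximizes $\beta$. Given the table $H_C$, it finds the moves in $O(Nb_1)$ arithmetic operations.*

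### 4.5 The case of unique recommendations

If all rows of $C$ are distinct, every vector of $Y_1$ has budget $w_1-1$, so $t=0$. By Theorems 2 and 3, FaiRecSys itself then satisfies both assertions, under the conventions of Section 3. Rows are distinct in five of the six experimental settings reported in [4, Section 5.2].

## 5 Conclusions

The optimality theorem for FaiRecSys is false as stated. Its first assertion, read with the necessary conventions, follows from the fact that an admissible move spends the user's weight once on each side of the predictor. Its second assertion holds in general only up to a factor of two in the gain, and a dynamic program restores it. As in [4], these results concern moves that preserve the MBP, and make no claim about arbitrary edits.

## A Proofs

### A.1 Proof of Theorem 1

Since $\sum_{\mathbf y}H_D(1,\mathbf y)=b_1$, Definition 1 reads
$$2\,BER(f,D)=1+\sum_{f(\mathbf y)=1}s_D(\mathbf y).$$
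The sum is least when it consists of all the negative scores, as it does for $f_D$. Thus $\beta(D)\le\frac12$, with equality iff $f_D\equiv0$. The scores sum to zero, so $f_D$ cannot equal $1$ on every row. □

### A.2 Proof of Lemma 1

Under a fixed predictor, a move affects the prediction for the moved user only. The error therefore rises iff that user goes from correctly to incorrectly classified, that is, iff $\mathbf y\in Y_i$ and $\mathbf z\in Y_{1-i}$. The rise is then $1/(2b_i)$.

For either gender, such a move lowers $b_0b_1s_D$ by $w_i$ at its endpoint in $Y_0$, raises it by $w_i$ at its endpoint in $Y_1$, and changes it nowhere else. The MBP is preserved iff the first value stays at least $0$ and the second at most $-1$. This says exactly that both budgets are at least $w_i$, and each then drops by $w_i$.

Finally, a vector of $Y_i$ with positive budget has nonzero score. Its relative frequency in gender $i$ is therefore strictly the larger one, and so is positive. □

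### A.3 Proof of Theorem 2

For integers $c\ge0$ and $w\ge1$ we have $\lceil(c+1)/w\rceil-1=\lfloor c/w\rfloor$. So on both sides the capacity in Step 1 is $\lfloor c_D(\mathbf y)/w_i\rfloor$, and in particular $t_1=t$. By Lemma 1, the moves of Step 3, performed one at a time, are admissible. Each phase ends as soon as the target is met or one side has no capacity left.

Let $D\in\mathcal M(C)$ have $m:=\operatorname{dist}(C,D)<\operatorname{dist}(C,C')$, and let $C_m$ be the algorithm's matrix after $m$ moves. Exactly $\min\{m,t\}$ of those moves are of women. By (2), at most $\min\{m,t\}$ of the $m$ moves leading to $D$ are of women. Since $b_1\le b_0$, equation (1) gives $\beta(D)\le\beta(C_m)$. The algorithm did not stop at $C_m$, so $C_m$ misses the target, and hence so does $D$. □

### A.4 Proof of Theorem 3

The men's phase ran out of capacity, so on some side $Y_j$ every final budget is below $w_0$. For $\mathbf y\in Y_j$, let $g(\mathbf y)$ be the budget spent there by the algorithm, and $g^*(\mathbf y)$ the budget spent by a sequence attaining $\beta^*$. Then
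$$g^*(\mathbf y)\le c_C(\mathbf y)<g(\mathbf y)+w_0.\tag{3}$$
By Lemma 1, the sums of $g$ and $g^*$ over $Y_j$ are $2b_0b_1(\delta-\beta(C))$ and $2b_0b_1(\beta^*-\beta(C))$.

Any nonzero amount spent is at least $w_0$. So (3) gives $g^*(\mathbf y)=0$ when $g(\mathbf y)=0$, and $g^*(\mathbf y)<2g(\mathbf y)$ otherwise. Summing proves the inequality. If $b_1\mid b_0$ or $t=0$, all amounts spent are multiples of $w_0$. Then (3) gives $g^*\le g$, and so $\delta=\beta^*$.

For sharpness, let $r\ge2$ and $\varepsilon=0.35$. Take $r$ vectors holding two men each and one vector holding $2r-1$ women. Then $\beta(C)=0$, $w_1=2r$ and $w_0=2r-1$. Each men's vector has budget $4r-2$, and the women's vector has budget $2r(2r-1)-1$. Their capacities for women are $1$ and $2r-2\ge r$, respectively.

FaiRecSys therefore moves one woman to each men's vector, leaving budget $2r-2<w_0$ there. It stops with $\delta=r/(4r-2)\le1/3<\varepsilon$. The initial budgets also allow $2r-1$ men to move, so $\beta^*\ge(2r-1)/(4r)$. As $r\to\infty$, we get $\delta\to1/4$ and $\beta^*\to1/2$. □

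### A.5 Proof of Theorem 4

By (1), correctness follows once we show that the listed pairs are exactly the move counts of admissible sequences.

Take such a sequence, and let $a_{\mathbf y}$ count its women's moves with an endpoint at $\mathbf y$. By Lemma 1, at most $\lfloor(c_C(\mathbf y)-a_{\mathbf y}w_1)/w_0\rfloor$ men's moves have an endpoint there. Summing over each side, and using (2), shows that its pair is listed.

Conversely, take a listed pair. On each side $Y_j$, a maximizer for $F_j(n_1)$ supplies $n_1$ endpoints for women and at least $n_0$ for men, counted with multiplicity and jointly within the budgets. Keep $n_0$ of the men's endpoints on each side. For each gender, match the endpoints on the two sides arbitrarily. By Lemma 1 the resulting moves can be made in turn, since each finds a user at its source and is admissible.

To compute $F_j$, let $c_1,\dots,c_L$ be the budgets of the distinct rows of $C$ in $Y_j$. Put $G_0(0)=0$ and $G_0(a)=-\infty$ for $a>0$. For $1\le h\le L$ and $0\le a\le t$, put
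$$G_h(a)=\max_{0\le x\le\min\{a,\lfloor c_h/w_1\rfloor\}}\Big(G_{h-1}(a-x)+\Big\lfloor\frac{c_h-xw_1}{w_0}\Big\rfloor\Big).$$
Then $F_j=G_L$, and backtracking recovers a maximizer. The budgets on one side sum to at most $b_0b_1$. Hence $t\le b_1$, and each $a$ involves at most $L+b_1\le2N$ pairs $(h,x)$. Step 1 lists at most $(b_0+1)(b_1+1)$ pairs, so the total cost is $O(Nb_1)$. □
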